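# A Refutation of the Entropy-Limit Conjecture via Projective Relational Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum entropy principle can be applied to a first-order premiss in two ways. One can maximize entropy on each finite domain and pass to the limit, or one can select a probability function on the infinite domain whose finite entropies are not eventually exceeded by those of any competitor. The entropy-limit conjecture says that the two methods agree. We show that it is false, already for an equality-free universal sentence with two variables. The reason is that maximal entropy functions are projective relational models, and therefore have a latent variable representation. We characterize, up to closure, the pairs of distributions that the two methods can assign to a small substructure: each must be extendable, and there is no other constraint. We also prove an integrality theorem for binary signatures. It implies that the axioms of partial orders, and those of triangle-free graphs, have no maximal entropy function at all.

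## 1 Introduction

Inductive logic asks what probability a conclusion should receive when certain premisses are all that is known. On a finite domain, the maximum entropy principle gives a simple answer for a categorical premiss: all worlds that satisfy it are equally likely. On a countably infinite domain the total entropy is usually infinite, and the principle has to be reinterpreted.

Two interpretations have been developed. The *entropy limit* solves the problem on a domain of size $n$ and lets $n$ grow [Barnett and Paris, 2008]. The *maximal entropy* method compares probability functions on the infinite domain by the entropies of their marginals on the first $n$ elements, for all large $n$ [Williamson, 2008]. The *entropy-limit conjecture* states that they yield the same probabilities [Williamson, 2017; Landes et al., 2021]. It has been put forward as a step towards a single canonical inductive logic.

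In this paper we refute the conjecture. Our starting point is the characterization by Jaeger and Schulte [2020] of projective relational models as latent variable models, called AHK models. A maximal entropy function is always of this form, whereas the uniform distribution on a finite domain need not be. The entropy limit therefore gives weight to choices, such as the position of one distinguished element, that no AHK model can make. The latent variables also provide a way to perturb a candidate for maximal entropy without violating the premiss.

We obtain three results.

- The two methods can give a ground atom any two rational probabilities, even when one function has greater entropy than all its competitors. Theorem 1 extends this to a characterization for substructures of any fixed size.
- For binary signatures, such a function can exist only if the pairs of elements have an integer number of equally likely states, given the latent variables. For universal premisses, under a growth condition, the same holds for all maximal entropy functions (Theorem 2).
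- Two universal quantifiers suffice for a counterexample, and one does not (Theorem 3).

## 2 Related Work

**The conjecture.** Agreement of the two methods has been verified for unary signatures and for existential premisses; see Rafiee Rad [2018] and Landes et al. [2021]. Landes [2021] shows that the entropy limit fails to give a sensible answer for some $\Sigma_2$ premisses, and describes the general conjecture as open. Landes et al. [2023] prove that a feasible function which is a *limit in entropy* of the finite maximizers is the unique maximal entropy function. They also discuss an $\exists\forall$ premiss that has no maximal entropy function. For categorical premisses, the entropy limit is the random worlds method of Grove et al. [1994].

**Universal premisses.** The abstracts of Landes et al. [2021] and Landes [2021] list universal ($\Pi_1$) premisses among the cases in which the conjecture holds. All our counterexamples are universal, so that statement cannot hold without a further hypothesis. We do not examine its proof here; our arguments proceed from the definitions. The theorem on limits in entropy is not affected (Section 7).

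**Exchangeable structures.** AHK models come from the representation theory of Hoover [1979], Aldous [1981] and Kallenberg [2005]. The leading term of their entropy was determined by Aldous [1985], and for higher arities by Ackerman et al. [2018]. Hatami et al. [2018] relate this term to the growth of hereditary graph classes and to limits of uniformly random graphs. Our Proposition 2 adapts their results. The conjecture, however, turns on terms of lower order.

## 3 Background

### 3.1 Basic Definitions

**Worlds.** Let $[n]=\{1,\dots,n\}$. A *signature* $S$ is a finite set of relation symbols, and $\mathit{arity}(S)\ge1$ is their largest arity. We write $\Omega^{(n)}$ for the set of $S$-structures, or *worlds*, with domain $[n]$, and $\omega\downarrow I$ for the substructure induced by $I$. For a nonempty set $I$, let $D_I$ list the truth values of the atoms whose set of arguments is exactly $I$. We abbreviate $D_{\{i\}}$ and $D_{\{i,j\}}$ to $D_i$ and $D_{ij}$.

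**Probability functions.** A *probability function* $P$ is a probability measure on the worlds with domain $\mathbb N$. This is the usual notion of inductive logic, in which the elements are named by constants [Gaifman, 1964]. Its marginal on $\Omega^{(n)}$ is $P_n$, and $H_n(P)$ is the Shannon entropy of $P_n$. Logarithms are natural.

**Premisses.** A *premiss* $\varphi$ is a satisfiable first-order sentence without equality or constants. Let $K_n\subseteq\Omega^{(n)}$ be the set of its models with domain $[n]$, and let
$$\mathcal E_\varphi=\{P: P(\varphi)=1\}.$$
If $\varphi$ is universal, then every $K_n$ is nonempty, and $P\in\mathcal E_\varphi$ if and only if $P_n(K_n)=1$ for all $n$.

### 3.2 Projective Families and AHK Models

A distribution on $\Omega^{(n)}$ is *exchangeable* if it gives isomorphic worlds equal probability. We call $P$ exchangeable if all $P_n$ are. The sequence $(P_n)$ is then a *projective family*. A distribution on $\Omega^{(k)}$ is *extendable* if, for each $n>k$, it is the marginal of an exchangeable distribution on $\Omega^{(n)}$. The extendable distributions form a compact convex set $\Delta^{(k)}$.

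An *AHK model* has independent variables $U_I$, uniform on $[0,1]$, for all $I\subset\mathbb N$ with $|I|\le\mathit{arity}(S)$. It computes $D_I$ from $(U_J)_{J\subseteq I}$ by a measurable function $f^{|I|}$ that almost surely commutes with permutations. In arity 2,
$$D_i=f^1(U_\emptyset,U_i),\qquad D_{ij}=f^2(U_\emptyset,U_i,U_j,U_{ij})\quad(i<j).$$

**Representation Theorem** [Jaeger and Schulte, 2020, Proposition 1, Theorem 1 and its proof]. *A probability function is exchangeable if and only if it is generated by an AHK model. For $k\ge\mathit{arity}(S)$, a distribution on $\Omega^{(k)}$ is extendable if and only if it is the marginal of an AHK model.*

## 4 Two Maximum Entropy Methods

**Definition 1.** Let $\mu_n$ be the uniform distribution on $K_n$. A function $P^\infty$ is the *entropy limit* of $\varphi$ if, for every $k$, the marginal of $\mu_n$ on $[k]$ converges to $P^\infty_k$.

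**Definition 2.** Write $P\succ P'$ if $H_n(P)>H_n(P')$ for all sufficiently large $n$. A function $P\in\mathcal E_\varphi$ has

- *maximal entropy* if no $P'\in\mathcal E_\varphi$ satisfies $P'\succ P$;
- *greatest entropy* if $P\succ P'$ for every other $P'\in\mathcal E_\varphi$.

A function of greatest entropy is the unique function of maximal entropy. The conjecture has been stated in two forms, of which the second appears in the abstract of Landes et al. [2021].

**Entropy-Limit Conjecture.** *Suppose that $P^\infty$ exists and lies in $\mathcal E_\varphi$.*

- *Strong form: $P^\infty$ is the unique maximal entropy function.*
- *Weak form: if there is a unique maximal entropy function, then it is $P^\infty$.*

**Example 1.** A premiss $\forall x\,\theta(x)$, with $\theta$ quantifier-free, constrains each $D_i$ separately and leaves all other $D_I$ free. The $\mu_n$ are then the marginals of one product measure. This measure is the entropy limit and has greatest entropy, so both forms hold.

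The first proposition brings the Representation Theorem into play. Its proof is a standard symmetrization.

**Proposition 1.** *Entropy limits and maximal entropy functions are exchangeable, and hence are generated by AHK models.*

Let $a=\mathit{arity}(S)$. For exchangeable $P$ and universal $\varphi$, define the *rates*
$$\rho(P)=\lim_n \frac{H_n(P)}{\binom na},\qquad \lambda=\lim_n\frac{\log|K_n|}{\binom na}.$$
At this level of precision the two methods do agree.

**Proposition 2.** *Both limits exist. If $\varphi$ is universal, then its entropy limit, if it exists, and all its maximal entropy functions lie in $\mathcal E_\varphi$ and have rate $\lambda$.*

All proofs are in the appendix.

## 5 A Characterization Theorem

We begin with a counterexample in which both methods give an unambiguous answer.

**Example 2.** Take binary relations $\preceq,r$ and unary relations $s,c,d$. Write $x\sim y$ for $x\preceq y\wedge y\preceq x$. Let $\varphi_0$ be the universal closure of the conjunction of
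$$
\begin{aligned}
&(x\preceq y\vee y\preceq x)\wedge(x\preceq y\wedge y\preceq z\to x\preceq z),\\
&x\sim y\to (r(x,z)\leftrightarrow r(y,z))\wedge(r(z,x)\leftrightarrow r(z,y)),\\
&x\sim y\to (c(x)\leftrightarrow c(y))\wedge(d(x)\leftrightarrow d(y)),\\
&s(x)\leftrightarrow s(y),\\
&s(x)\to\neg d(x)\wedge(c(y)\wedge x\preceq y\to c(x)),\\
&\neg s(x)\wedge\big((c(x)\wedge c(y))\vee(d(x)\wedge d(y))\big)\to x\sim y.
\end{aligned}
$$
Thus $\preceq$ is a total preorder and $\sim$ is a congruence. A *tie* is a pair $i\ne j$ with $i\sim j$. The relation $r$ makes worlds with ties rare, since a tie removes many choices for $r$.

The relation $s$ is a global switch. In a world without ties it acts as follows.

- If $s$ holds, then $c$ is an initial segment of the order, a *cut*. There are $n+1$ choices.
- If $s$ fails, then each of $c$ and $d$ *marks* at most one element. There are $(n+1)^2$ choices.

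The entropy limit follows the larger count, so $P^\infty(s(1))=0$.

A cut, however, has an AHK representation, which is Bayes's billiard table: put $i\preceq j$ if $U_i\le U_j$, and $c(i)$ if $U_i\le U_\emptyset$. This collects the full entropy $\log(n+1)$ of the cut for every $n$ at once. A mark has no such representation. By the modularity property of Jaeger and Schulte [2020], an AHK model that can mark one element can also mark two. A non-exchangeable function can carry marks, but gains only $o(\log n)$ entropy from them. Appendix B shows that the cut model $P^\dagger$ has greatest entropy. Hence
$$P^\infty(s(1))=0,\qquad P^\dagger(s(1))=1.$$

The switch can be made to control further relations. This determines how far apart the two methods can be.

**Definition 3.** Let $Q_0,Q_1$ be distributions on $\Omega^{(k)}$ for a signature $S$. A premiss $\varphi$ over a signature containing $S$ *realizes* $(Q_0,Q_1)$ if it has an entropy limit $P^\infty\in\mathcal E_\varphi$ and a function $P^\dagger$ of greatest entropy, and the $S$-structure on $[k]$ has distribution $Q_0$ under $P^\infty$ and $Q_1$ under $P^\dagger$.

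**Theorem 1.** *Let $k\ge\mathit{arity}(S)$, and consider the following statements.*

**(A)** *$Q_0$ and $Q_1$ have rational values and lie in the relative interior of $\Delta^{(k)}$.*

**(B)** *$(Q_0,Q_1)$ is realized by a universal premiss with $\max\{3,\mathit{arity}(S)\}$ variables.*

**(C)** *$(Q_0,Q_1)$ is a limit of pairs that satisfy* (B).

**(D)** *$(Q_0,Q_1)$ is a limit of pairs realized by arbitrary premisses.*

**(E)** *Each of $Q_0$ and $Q_1$ is the marginal of an AHK model.*

*Then*
$$\textbf{(A)}\Rightarrow\textbf{(B)}\Rightarrow\textbf{(C)}\Leftrightarrow\textbf{(D)}\Leftrightarrow\textbf{(E)}.$$

For one unary relation $u$ and $k=1$, the proof realizes every pair of rationals in $[0,1]$ as $P^\infty(u(1))$ and $P^\dagger(u(1))$.

## 6 An Integrality Theorem

The premiss of Example 2 was designed to separate the two methods. The strong form also fails for familiar premisses, for a different reason.

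**Example 3.** Consider $\forall x\forall y\,(r(x,y)\to u(x)\wedge\neg u(y))$. Here $|K_n|=\sum_j\binom nj2^{j(n-j)}$, and the sum is concentrated near $j=n/2$. In the entropy limit, the $u(i)$ and the permitted atoms $r(i,j)$ are independent fair coins.

Now let $u(2j-1)$ and $u(2j)$ differ with probability $(1+\delta)/2$, independently for each $j$ and with fair marginals. Each such pair loses at most $\delta^2$ in the entropy of $u$, and gains $\frac\delta2\log2$ in the entropy of $r$. For small $\delta>0$ the new function satisfies $P\succ P^\infty$.

In general there is no observable relation $u$ to balance, but one can balance the latent variables instead. Let $\mathit{arity}(S)=2$. In an AHK model, put $V=(U_\emptyset,U_1,U_2,\dots)$. Given $V$, the $D_i$ are determined and the $D_{ij}$ are independent. Let $W_{ij}$ be the conditional distribution of $D_{ij}$.

**Definition 4.** The model is *flat of order $m$* if $W_{12}$ is almost surely uniform on a set of exactly $m$ values. The set may depend on $V$.

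**Theorem 2.** *Let $\varphi$ be a premiss over a signature of arity 2, and let $P\in\mathcal E_\varphi$. Assume one of the following.*

**(a)** *$P$ has greatest entropy.*

**(b)** *$P$ has maximal entropy, $\varphi$ is universal, and $\log|K_n|=\lambda\binom n2+o(n^{3/2})$.*

*Then every AHK model generating $P$ is flat of order $e^{\rho(P)}$. In particular, if $\varphi$ is universal, then*
$$e^\lambda=\lim_n|K_n|^{1/\binom n2}$$
*is an integer.*

Part (a) places no restriction on the quantifiers of $\varphi$.

**Corollary 1.** *The axioms of strict partial orders have no maximal entropy function. Neither do the axioms of triangle-free graphs, although their entropy limit exists and satisfies them.*

*Proof.* Both premisses are universal and equality-free. In both cases $|K_n|=2^{n^2/4+O(n)}$, by Kleitman and Rothschild [1975] and Erdős et al. [1976] respectively. So $e^\lambda=\sqrt2$, and Theorem 2(b) excludes a maximal entropy function. The uniformly random triangle-free graph converges to the model with two equally likely sides and edge probability $1/2$ between them [Hatami et al., 2018, Example 2.2]. ∎

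Theorem 2 can also be used to prove that a maximal entropy function is unique. This gives a counterexample to the weak form with the least possible number of universal quantifiers.

**Theorem 3.** *There is a premiss $\forall x\forall y\,\theta(x,y)$, with $\theta$ quantifier-free over a signature of arity 2, that has an entropy limit $P^\infty\in\mathcal E_\varphi$ and exactly one maximal entropy function $P^\dagger$, such that for a unary relation $s$,*
$$P^\infty(s(1))=0,\qquad P^\dagger(s(1))=1.$$

## 7 Discussion

We consider which weakenings of the conjecture remain tenable.

Restricting attention to exchangeable functions does not help, since both functions in Example 2 are exchangeable. Nor does it help to require that the maximal entropy function dominate all others, since it does so there.

Two additional hypotheses do suffice for universal premisses. If only one exchangeable function in $\mathcal E_\varphi$ has rate $\lambda$, then the weak form holds by Proposition 2. If $\log|K_n|-H_n(P^\infty)\to0$, then the strong form holds by the theorem of Landes et al. [2023] on limits in entropy. In Example 2 this difference tends to infinity for every function in $\mathcal E_\varphi$.

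Theorem 2 limits the maximal entropy method itself. A hereditary class of simple graphs has $e^\lambda=2^{1-1/\chi}$ for some $\chi\in\{1,2,\dots,\infty\}$, and $\chi=\infty$ only for the class of all graphs. This is the Alekseev–Bollobás–Thomason theorem; see Hatami et al. [2018, Theorem 1.9]. A universal premiss about simple graphs can therefore have a function of greatest entropy only if it excludes no graph, or admits just $2^{o(n^2)}$ of them.

## 8 Conclusion

Both forms of the entropy-limit conjecture are false. Each of the two methods selects an AHK model, but on a fixed substructure the selections are, up to closure, unrelated. For several natural premisses the maximal entropy method selects nothing.

Our results leave open whether the growth condition in Theorem 2(b) can be dropped, and whether integrality holds in arities above 2.

# Appendix

## A Proofs for Section 4

**Proof of Proposition 1.** Each $\mu_n$ is exchangeable, and hence so is $P^\infty$.

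Suppose that $P\in\mathcal E_\varphi$ is not exchangeable. Then $\pi P_m\ne P_m$ for some $m$ and some permutation $\pi$ of $[m]$. Extend $\pi$ by the identity. Since $\varphi$ has no constants, $P'=(P+\pi P)/2$ lies in $\mathcal E_\varphi$. For $n\ge m$, the distributions $P_n$ and $\pi P_n$ are distinct and have equal entropy. Strict concavity gives $P'\succ P$. ∎

**Proof of Proposition 2.** Shearer's inequality [Chung et al., 1986] states that if each of finitely many variables belongs to at least $t$ members of a family of subsets, then $t$ times their joint entropy is at most the sum of the entropies of those subsets.

Let $a\le k\le n$. Each $D_I$ with $I\subseteq[n]$ and $|I|\le a$ occurs in at least $\binom{n-a}{k-a}$ induced substructures of size $k$. Hence an exchangeable $Q$ on $\Omega^{(n)}$, with marginal $Q\downarrow[k]$, satisfies
$$\frac{H(Q)}{\binom na}\le\frac{H(Q\downarrow[k])}{\binom ka}.\tag{1}$$
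So $H_n(P)/\binom na$ is nonincreasing for exchangeable $P$, and $\rho(P)$ exists.

For universal $\varphi$, applying (1) to $\mu_n$ gives
$$\frac{\log|K_n|}{\binom na}\le\frac{H(\mu_n\downarrow[k])}{\binom ka}\le\frac{\log|K_k|}{\binom ka}.$$
Thus $\lambda$ exists. By compactness, there is a subsequence along which all marginals of $\mu_n$ converge to those of an exchangeable $P^*\in\mathcal E_\varphi$. Letting first $n$ and then $k$ tend to infinity gives $\rho(P^*)=\lambda$. If the entropy limit exists, it is $P^*$.

A maximal entropy function $P$ is exchangeable and has $\rho(P)\le\lambda$. Strict inequality would give $P^*\succ P$. ∎

## B Proofs for Section 5

For an $S$-world $\omega$ on $[N]$, define a distribution $R(\cdot\mid\omega)$ on $\Omega^{(k)}$ by sampling with replacement. That is, draw $l_1,\dots,l_k$ independently and uniformly from $[N]$, and let $q(i_1,\dots,i_m)$ hold when $q(l_{i_1},\dots,l_{i_m})$ holds in $\omega$. Call a distribution *elementary* if it is a finite convex combination of such distributions with rational weights.

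**Lemma 1.** *Every pair $(Q_0,Q_1)$ of elementary distributions satisfies* (B).

*Proof.* Replacing each element of $\omega$ by the same number of copies does not change $R(\cdot\mid\omega)$. We can therefore choose common $M,N$ and worlds $\omega_{b,j}$ on $[N]$ such that
$$Q_b=\frac1M\sum_{j=1}^MR(\cdot\mid\omega_{b,j})\qquad(b=0,1).$$

**The premiss.** Take the symbols of $\varphi_0$ outside $S$, and add new unary relations $v_1,\dots,v_N,w_1,\dots,w_M$. Let $\varphi$ be the conjunction of $\varphi_0$ with universal axioms stating the following.

- Each element satisfies exactly one $v_l$, its *colour*. Elements related by $\sim$ have the same colour.
- Each element satisfies exactly one $w_j$, and this *index* $j$ is the same for all elements.
- For each $m$-ary $q\in S$,
$$q(x_1,\dots,x_m)\leftrightarrow\bigvee\big(s^b(x_1)\wedge w_j(x_1)\wedge v_{l_1}(x_1)\wedge\dots\wedge v_{l_m}(x_m)\big).$$
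Here $s^1=s$ and $s^0=\neg s$, and the disjunction ranges over all $(b,j,l_1,\dots,l_m)$ such that $q(l_1,\dots,l_m)$ holds in $\omega_{b,j}$.

For $M=N=1$ all added relations are determined, so the argument below also proves the claims of Example 2.

**Counting.** Put $L_n=M\,N^n\,n!\,2^{n^2}$. This counts the choices of index, colours, linear order and $r$. Among the worlds in $K_n$ without ties, exactly $(n+1)L_n$ satisfy $s$, and exactly $(n+1)^2L_n$ do not.

Let $T_n$ be the number of worlds in $K_n$ with a tie. We show by induction that
$$T_n\le L_n.\tag{2}$$
Clearly $T_1=0$. Since $\sim$ is a congruence for all relations, a world with a tie $i\sim j$, $i<j$, is determined by $(i,j)$ and its restriction to $[n]\setminus\{j\}$. Also $L_n/L_{n-1}\ge n2^{2n-1}$. Hence
$$T_n\le\binom n2|K_{n-1}|\le\binom n2(n^2+n+1)L_{n-1}\le\frac{n^3-1}{4^n}L_n\le L_n.$$

**The two functions.** Choose the index, the colours and the atoms of $r$ independently and uniformly. Independently of these, put $i\preceq j$ if $U_i\le U_j$. Complete the world in one of two ways.

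- Under $P^\infty$, the relations $s,c,d$ are empty.
- Under $P^\dagger$, the relation $s$ holds everywhere, $d$ is empty, and $c(i)$ holds if $U_i\le U_\emptyset$.

Both functions lie in $\mathcal E_\varphi$, and their $S$-marginals on $[k]$ are $Q_0$ and $Q_1$. The $(n+1)!$ orderings of $U_\emptyset,U_1,\dots,U_n$ correspond bijectively to the linear orders of $[n]$ with a cut. So $P^\dagger_n$ is uniform on the worlds without ties that satisfy $s$, and
$$H_n(P^\dagger)=\log L_n+\log(n+1).\tag{3}$$

**The entropy limit.** By (2), with $\mu_n$-probability tending to 1 there is no tie and $s$ fails. Given this event, the index, the colours, the order, $r$, and the two marks are independent and uniform. A mark falls in $[k]$ with probability at most $2k/(n+1)$. This holds for every fixed $k$, so the entropy limit is $P^\infty$.

**Greatest entropy.** Let $P\in\mathcal E_\varphi$ with $P\ne P^\dagger$. Partition the infinite models into three events:

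- $A$: there is no tie, and $s$ holds;
- $B$: there is no tie, and $s$ fails;
- $C$: there is a tie.

Write $P^A,P^B,P^C$ for the conditional measures, omitting events of probability zero. Then
$$H_n(P)\le\log3+P(A)H_n(P^A)+P(B)H_n(P^B)+P(C)H_n(P^C).$$
Counting gives $H_n(P^A)\le\log L_n+\log(n+1)$.

Under $P^B$, let $X$ be the element marked by $c$, with $X=0$ if there is none. The restriction of $c$ to $[n]$ has at most $n+1$ values, and at most $m+1$ values when $X\le m$. For each fixed $m$, its entropy is thus at most
$$\log2+\log(m+1)+P^B(X>m)\log(n+1).$$
Since $P^B(X>m)\to0$ as $m\to\infty$, this entropy is $o(\log n)$. The same holds for $d$. Hence $H_n(P^B)\le\log L_n+o(\log n)$.

Under $P^C$, the probability $\varepsilon_n$ that $[n]$ contains no tie tends to 0. By (2),
$$H_n(P^C)\le\log2+\log L_n+\varepsilon_n\log\big((n+1)(n+2)\big)=\log L_n+o(\log n).$$

Altogether,
$$H_n(P)\le\log L_n+(P(A)+o(1))\log n.$$
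If $P(A)<1$, comparison with (3) gives $P^\dagger\succ P$. If $P(A)=1$, then $P_n$ is concentrated on the set on which $P^\dagger_n$ is uniform, and $P_n\ne P^\dagger_n$ for all large $n$. Again $P^\dagger\succ P$. ∎

**Proof of Theorem 1.** Elementary distributions are extendable, because the sampling can be continued indefinitely. They are also dense in $\Delta^{(k)}$. Indeed, given $Q\in\Delta^{(k)}$, draw $\omega$ from an exchangeable extension of $Q$ to $[N]$, and then sample from $R(\cdot\mid\omega)$. Given that the $l_i$ are distinct, the result has distribution $Q$. Its unconditional distribution is therefore within total variation distance $\binom k2/N$ of $Q$. It remains to approximate the mixture weights by rationals.

(E)⇒(C). By the Representation Theorem, $Q_0,Q_1\in\Delta^{(k)}$. Apply density and Lemma 1.

(B)⇒(C)⇒(D). These are immediate.

(D)⇒(E). By Proposition 1, both members of a realized pair lie in $\Delta^{(k)}$. This set is closed, and the Representation Theorem applies.

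(A)⇒(B). A convex set and its closure have the same relative interior. So each $Q_b$ is a convex combination of finitely many elementary distributions. The weights solve a system of linear equations and inequalities with rational coefficients, and can be chosen rational. Thus $Q_b$ is elementary, and Lemma 1 applies. ∎

## C Proof of Theorem 2

By Proposition 1, $P$ is exchangeable. Fix an AHK model generating it, with random world $\omega$. Write $H_n=H_n(P)$ and $\rho=\rho(P)$, and define
$$\ell_n=-\log P_n(\omega\downarrow[n]),\qquad\eta_{ij}=-\log W_{ij}(D_{ij}),\qquad h_{ij}=\mathbb E[\eta_{ij}\mid V].$$
Thus $h_{ij}=h(U_\emptyset,U_i,U_j)$ is the entropy of $W_{ij}$. The function $h$ is bounded, and almost everywhere symmetric in its last two arguments.

We use the known identity [Aldous, 1985]
$$\rho=\mathbb E\,h_{12}.\tag{4}$$
To verify it in our setting, condition on $V$ to get $H_n\ge\binom n2\mathbb Eh_{12}$. Conversely, first reveal $t$ binary digits of each of $U_\emptyset,U_1,\dots,U_n$. This gives $H_n\le O(tn)+\binom n2H(D_{12}\mid\text{the digits of }U_\emptyset,U_1,U_2)$. Let $n\to\infty$, and then $t\to\infty$ using martingale convergence.

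For any $P'$ with $P'_n\ll P_n$, and with expectation denoted $\mathbb E'$,
$$H_n(P')=\mathbb E'\ell_n-\mathrm{KL}(P'_n\,\|\,P_n).\tag{5}$$
The divergence $\mathrm{KL}$ does not increase under marginalization or under a common randomized map. A measure with density $1+\delta\xi$, where $|\xi|\le1$, has divergence at most $\delta^2$ from the base measure, by $\log x\le x-1$.

**Lemma 2.** *If integrable random variables $Y_n$ satisfy $\mathbb Ee^{-Y_n}\le1$ and $\mathbb EY_n\to0$, then $\mathbb E|Y_n|\to0$.*

*Proof.* The function $g(y)=e^{-y}-1+y$ is nonnegative, and $\mathbb Eg(Y_n)\le\mathbb EY_n$. For every $\varepsilon>0$ there is a $C$ such that $|y|\le\varepsilon+Cg(y)$ for all $y$. ∎

### C.1 Part (a)

**Step 1: bounded perturbations.** Let $\xi$ be a function of the latent variables with $|\xi|\le1$ and $\mathbb E\xi=0$. For $0<\delta<1$, reweight the latent variables by $1+\delta\xi$. The resulting $P'$ is absolutely continuous with respect to $P$, so $P'\in\mathcal E_\varphi$. Hence $H_n(P')\le H_n$ for all large $n$, and (5) gives $\delta\,\mathbb E[\xi\ell_n]\le\delta^2$ for those $n$. Since $\delta$ is arbitrary and $\xi$ may be replaced by $-\xi$,
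$$\mathbb E[\xi\ell_n]\to0.\tag{6}$$

For $I\subseteq\{1,2\}$, let $\ell_n^I$ be minus the logarithm of the probability of $\omega\downarrow([n]\setminus I)$. Then (6) also holds for $\ell^I_n$. To see this, replace $\xi$ by its conditional expectation given the $U_J$ with $J\cap I=\emptyset$, renumber $\mathbb N\setminus I$ in increasing order, and apply (6).

**Step 2: a second difference.** Put $Y=\omega\downarrow\{3,\dots,n\}$, and $X_i=(D_i,D_{i3},\dots,D_{in})$ for $i=1,2$. Define
$$\sigma_n=-\log P(D_{12}\mid X_1,X_2,Y),\qquad\iota_n=\log\frac{P(X_1,X_2\mid Y)}{P(X_1\mid Y)\,P(X_2\mid Y)}.$$
The chain rule gives
$$\ell_n-\ell_n^{\{1\}}-\ell_n^{\{2\}}+\ell_n^{\{1,2\}}=\sigma_n-\iota_n.\tag{7}$$

Given $V$, the variable $D_{12}$ is independent of $(X_1,X_2,Y)$. Hence $\mathbb E\sigma_n\ge\rho$ and $\mathbb Ee^{-(\sigma_n-\eta_{12})}\le1$. On the other hand, $H_n$ is at least the sum over $i<j$ of the entropy of $D_{ij}$ given all other data on $[n]$. By exchangeability this says $H_n\ge\binom n2\mathbb E\sigma_n$. So $\mathbb E\sigma_n\to\rho=\mathbb E\eta_{12}$, and Lemma 2 gives $\sigma_n\to\eta_{12}$ in $L^1$.

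Next, $\mathbb E\iota_n$ is a conditional mutual information, so it is nonnegative. Taking expectations in (7),
$$H_n-2H_{n-1}+H_{n-2}=\rho+o(1)-\mathbb E\iota_n.$$
If $\liminf\mathbb E\iota_n$ were positive, summing twice would give $\lim H_n/\binom n2<\rho$. So $\mathbb E\iota_n\to0$ along a subsequence. Since $\mathbb Ee^{-\iota_n}\le1$, Lemma 2 gives $\iota_n\to0$ in $L^1$ along that subsequence.

**Step 3: flatness.** Multiply (7) by $\xi$, take expectations, and pass to the subsequence. We obtain $\mathbb E[\xi\eta_{12}]=0$ for every bounded $\xi$ of mean zero. Hence $\eta_{12}=\rho$ almost surely. So, almost surely, every nonzero value of $W_{12}$ equals $e^{-\rho}$, and the model is flat of order $e^\rho$. For universal $\varphi$, Proposition 2 gives $\rho=\lambda$. ∎

### C.2 Part (b)

By Proposition 2 and (4), $\mathbb Eh_{12}=\rho=\lambda$. Put $J_n=H_n-\lambda\binom n2$. Then $J_n\ge0$, and $J_n=o(n^{3/2})$ by hypothesis. Inequality (1) with $k=n-1$ gives $H_n-H_{n-1}\le2H_n/n$, that is,
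$$J_n-J_{n-1}\le 2J_n/n\qquad(n\ge3).\tag{8}$$

**Step 1: uniformity.** For almost every $V$, all worlds of positive conditional probability lie in $K_n$. Hence
$$\log|K_n|\ge\sum_{i<j\le n}\log|\operatorname{supp}W_{ij}|.$$
Taking expectations and limits gives $\mathbb E\log|\operatorname{supp}W_{12}|\le\lambda=\mathbb Eh_{12}$. So $W_{12}$ is almost surely uniform on its support. It remains to show that $h=\lambda$ almost everywhere. Suppose that this fails.

**Step 2: a direction of negative curvature.** Call a bounded measurable $\zeta:[0,1]^2\to\mathbb R$ *centred* if $\int\zeta(u_0,u)\,du=0$ for all $u_0$. Write $\zeta_i=\zeta(U_\emptyset,U_i)$, and define the symmetric bilinear form $\beta(\zeta,\zeta')=\mathbb E[h_{12}\zeta_1\zeta'_2]$.

Draw $U_\emptyset$ from an arbitrary density. Given $U_\emptyset$, draw the $U_i$ independently from the density $1+t\zeta(U_\emptyset,\cdot)$, where $\zeta$ is centred and $|t|$ is small. Keep the $U_{ij}$ independent and uniform. The world on $[n]$ still lies in $K_n$ almost surely, and its entropy is at least $\binom n2$ times the new mean of $h_{12}$. That mean is therefore at most $\lambda$.

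Taking $t=0$ shows that $\mathbb E[h_{12}\mid U_\emptyset]\le\lambda$ almost surely, and so equality holds. Taking $U_\emptyset$ uniform shows that
$$2t\,\mathbb E[h_{12}\zeta_1]+t^2\beta(\zeta,\zeta)\le0$$
for all small $|t|$. Hence $\mathbb E[h_{12}\zeta_1]=0$ and $\beta(\zeta,\zeta)\le0$.

If $\beta(\zeta,\zeta)$ always vanished, then $\beta=0$ by polarization. In that case $h-\lambda$ would be orthogonal to every product $g_0(u_0)g_1(u_1)g_2(u_2)$ of bounded functions, as one sees by splitting $g_1$ and $g_2$ into their means and their centred parts. This would give $h=\lambda$ almost everywhere. So we can fix a centred $\zeta$ with $|\zeta|\le1$ and $\gamma:=-\beta(\zeta,\zeta)>0$.

**Step 3: a competitor.** The function $P$ can be generated as follows. Draw independent fair signs $Z=(Z_i)$ and an independent uniform $U_\emptyset$. Given these, draw the $U_i$ independently from the densities $1+Z_i\zeta(U_\emptyset,\cdot)$, and continue as in the AHK model. By Step 2,
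$$\mathbb E[\eta_{ij}\mid Z]=\lambda-\gamma Z_iZ_j.$$
Let $N_n$ be the number of positive signs among $Z_1,\dots,Z_n$. The world and the signs are jointly exchangeable, so there is a function $G_n$ with
$$G_n(N_n)=\mathbb E\Big[\ell_n-\sum_{i<j\le n}\eta_{ij}\Bigm|Z\Big].$$
Its mean is $J_n$.

Fix $0<\delta<\min\{1,\gamma\}$. Define $P'$ by changing only the distribution of $Z$: the pairs $(Z_{2j-1},Z_{2j})$ are independent, and take the value $(z,z')$ with probability $(1-\delta zz')/4$. Then $P'_n\ll P_n$ for all $n$. Since $\varphi$ is universal, $P'\in\mathcal E_\varphi$.

We have $\mathrm{KL}(P'_n\|P_n)\le\lfloor n/2\rfloor\delta^2$. Also, for $i<j$, the mean $\mathbb E'[Z_iZ_j]$ is $-\delta$ if $i$ and $j$ are paired, and 0 otherwise. So (5) yields
$$H_n(P')-H_n\ge\lfloor n/2\rfloor(\gamma\delta-\delta^2)+\mathbb E'G_n(N_n)-\mathbb EG_n(N_n).\tag{9}$$
We show that the last difference is $o(n)$.

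**Step 4: the increments of $G_n$.** Let $X=(D_n,D_{1n},\dots,D_{n-1,n})$. Then
$$G_n(N_n)-G_{n-1}(N_{n-1})=\mathbb E\Big[\log\frac{P(X\mid V)}{P(X\mid\omega\downarrow[n-1])}\Bigm|Z\Big].$$
Given $V$, $Z$ and $\omega\downarrow[n-1]$, the variable $X$ has distribution $P(\cdot\mid V)$. The right side is therefore an average of divergences, and is nonnegative. Thus, for $0\le j<n$, both $G_n(j)$ and $G_n(j+1)$ are at least $G_{n-1}(j)$, and
$$|G_n(j+1)-G_n(j)|\le G_n(j+1)+G_n(j)-2G_{n-1}(j).$$
Average with the weights $b_j=\binom{n-1}j2^{1-n}$ and use (8):
$$\sum_{j=0}^{n-1}b_j\,|G_n(j+1)-G_n(j)|\le2(J_n-J_{n-1})\le4J_n/n.\tag{10}$$

**Step 5: comparing the tails.** For every real $t$,
$$\mathbb E'e^{t(Z_1+Z_2)}=\cosh^2t-\delta\sinh^2t\le\cosh^2t.$$
So the Chernoff bound for fair coins holds for both distributions of $Z$. For $n/2\le m\le n$, it gives under either distribution
$$\Pr(N_n\ge m)\le2^{-n}e^{n\mathrm H(m/n)}\le\sqrt{2n}\binom nm2^{-n}\le\sqrt{2n}\,b_{m-1}.$$
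Here $\mathrm H$ is the binary entropy. The second inequality is the standard bound $\binom nm\ge e^{n\mathrm H(m/n)}/\sqrt{2n}$ [Cover and Thomas, 2006, Lemma 17.5.1]. The third uses $\binom nm=\frac nm\binom{n-1}{m-1}$.

Both distributions are invariant under $Z\mapsto-Z$, and $b_j=b_{n-1-j}$, so the lower tails obey the corresponding bound. Consequently, for every $0\le j<n$, the two values of $\Pr(N_n>j)$ differ by at most $\sqrt{2n}\,b_j$. Summation by parts and (10) now give
$$|\mathbb E'G_n(N_n)-\mathbb EG_n(N_n)|\le\sqrt{2n}\cdot\frac{4J_n}n=o(n).$$
By (9), $P'\succ P$, which contradicts maximality. ∎

## D Proof of Theorem 3

**The premiss.** Take unary relations $s,u,v$ and binary relations $r,r'$. Let $\theta(x,y)$ be the conjunction of
$$
\begin{aligned}
&(s(x)\leftrightarrow s(y))\wedge\neg(u(x)\wedge v(x))\wedge\neg(s(x)\wedge v(x)),\\
&r'(x,y)\to(u(x)\wedge v(y))\vee(v(x)\wedge u(y)),\\
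&\neg s(x)\wedge(u(x)\leftrightarrow u(y))\wedge(v(x)\leftrightarrow v(y))\to\neg r(x,y).
\end{aligned}
$$

If $s$ holds, then $v$ and $r'$ are empty, while $u$ and $r$ are arbitrary. There are $2^{n^2+n}$ such worlds. Let $P^\dagger$ make $s$ true and choose the atoms of $u$ and $r$ by independent fair coins. Its marginals are uniform on these worlds.

If $s$ fails, give element $i$ the *sort* $Z_i=1$ if $u(i)$ holds, $Z_i=-1$ if $v(i)$ holds, and $Z_i=0$ otherwise. Then $r$ may link only different sorts, and $r'$ only opposite nonzero sorts. Suppose that $[n]$ contains $p$, $q$ and $t_n$ elements of sorts $1$, $-1$ and $0$, and put $\Sigma_n=p-q$. The number of free binary atoms is
$$4pq+2t_n(p+q)=n^2-t_n^2-\Sigma_n^2.\tag{11}$$
In particular, $|K_n|=2^{n^2+O(n)}$ and $e^\lambda=4$.

**The entropy limit.** By (11), the worlds in which $s$ fails, $t_n=1$ and $|\Sigma_n|\le1$ number at least
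$$n\binom{n-1}{\lfloor(n-1)/2\rfloor}2^{n^2-2}.$$
This is of order $\sqrt n\,2^{n^2+n}$, so $\mu_n(s(1))\to0$. The worlds in which $s$ fails and $\max\{t_n,|\Sigma_n|\}>n^{2/3}$ number at most $3^n2^{n^2-n^{4/3}}$, which is negligible. So $p/n$ and $q/n$ tend to $1/2$ in probability.

Given the three counts, the arrangement of sorts is uniform, and the permitted atoms are independent fair coins. Hence $P^\infty$ exists: $s$ fails, the sorts are independent fair signs, and the permitted atoms are fair coins. It lies in $\mathcal E_\varphi$.

**No function other than $P^\dagger$ is maximal.** Let $P$ have maximal entropy. By Theorem 2(b), it has an AHK model that is flat of order 4.

Suppose that $P(\neg s(1))>0$. Among any four elements, two have the same sort. By exchangeability, the event that $s$ fails and $Z_1=Z_2$ then has positive probability. This event is determined by $V$, and on it $W_{12}$ is a point mass. That contradicts flatness.

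So $P(s(1))=1$. If $P\ne P^\dagger$, then the uniformity of $P^\dagger_n$ gives $P^\dagger\succ P$, contrary to maximality.

**$P^\dagger$ is maximal.** Suppose that $P\in\mathcal E_\varphi$ satisfies $P\succ P^\dagger$. Then $\alpha=P(s(1))<1$. Put $P'=P(\cdot\mid\neg s(1))$. Since
$$H_n(P)\le\log2+\alpha H_n(P^\dagger)+(1-\alpha)H_n(P'),$$
there is a constant $C$ such that $H_n(P')\ge(n^2+n)\log2-C$ for all $n$. From now on we work under $P'$. By (11),
$$(n+\mathbb Et_n^2+\mathbb E\Sigma_n^2)\log2\le H(Z_1,\dots,Z_n)+C.\tag{12}$$

Let $Z'_i=Z_i$ if $Z_i\ne0$, and $Z'_i=1$ otherwise. The sorts on $[n]$ are determined by the $Z'_i$ and the set of elements of sort 0. The entropy of that set is at most
$$\log(n+1)+\mathbb Et_n\log n\le\tfrac12(\log2)\,\mathbb Et_n^2+O(\log^2n).$$
Substituting in (12) gives
$$\big[n\log2-H(Z'_1,\dots,Z'_n)\big]+\tfrac12(\log2)\,\mathbb Et_n^2+(\log2)\,\mathbb E\Sigma_n^2=O(\log^2n).\tag{13}$$
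All three terms are nonnegative. In particular, the partial sums $Z'_1+\dots+Z'_j=\Sigma_j+t_j$ have second moments $O(\log^2n)$, uniformly for $j\le n$.

Take $n=m^2$, and split $[n]$ into $m$ consecutive blocks of length $m$. The sum of the $Z'_i$ over a block is a difference of two partial sums. By Markov's inequality, there is a constant $C'$ such that this sum has absolute value at most $C'\log m$ with probability at least $1/2$. Only a fraction $\varepsilon_m=O(\log m/\sqrt m)$ of the sign vectors of length $m$ have this property. For large $m$, each block therefore has entropy at most
$$\log2+m\log2+\tfrac12\log\varepsilon_m\le m\log2-1.$$
By subadditivity, the first term of (13) is at least $m=\sqrt n$. This contradicts (13) for large $m$. Hence $P^\dagger$ is the unique maximal entropy function. ∎
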